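# A Polynomial-Time Approximation Scheme for Fair Sum-of-Radii Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sum-of-radii clustering we summarize $n$ points of a metric space by $k$ balls of minimum total radius. We study this problem for data consisting of $m$ demographic groups, each with a prescribed number of centers and a bound on its number of outliers. Even without groups, the best known polynomial-time approximation factor in general metrics is $3+\varepsilon$, whereas a factor of $1+\varepsilon$ has long been attainable in quasi-polynomial time. We close this gap with a randomized $(1+\varepsilon)$-approximation algorithm that works in every metric, meets all constraints exactly, and runs in time $n^{O(m+\log(1/\varepsilon))}$. Under the randomized Exponential Time Hypothesis, the dependence of the exponent on $\varepsilon$ is optimal. We also obtain a $(2+\varepsilon)$-approximation for sum-of-diameters clustering, for which any factor below $2$ is NP-hard.

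## 1 Introduction

People increasingly see large data sets only through summaries produced by machine learning methods. When the data describe people, a summary can misrepresent a demographic group in two ways. It can contain too few of the group's members, as has been observed in image search (Kay et al., 2015). It can also dismiss much of the group as outliers (Bandyapadhyay et al., 2019).

Center-based clustering is a standard way to compute a summary: each center stands for the points in a ball around it. The $k$-center objective measures only the largest ball, so one widely spread cluster hides the quality of all the others. The *sum-of-radii* objective charges for every ball. Both fairness concerns are easy to express in this model. For every group, we prescribe how many centers it supplies and how many of its points may remain uncovered.

The approximability of this objective has been unresolved even without fairness constraints. Gibson et al. (2010) gave a $(1+\varepsilon)$-approximation with quasi-polynomial running time. In polynomial time, the factor has been lowered from $3.504$ (Charikar & Panigrahy, 2004) to $3.389$ (Friggstad & Jamshidian, 2022) and then to $3+\varepsilon$ (Buchem et al., 2024). To our knowledge, polynomial-time approximation schemes have been found only for restricted metrics, such as doubling and planar ones (Banerjee et al., 2024). For the fair variants above, the published constant-factor algorithms for general metrics take time exponential in $k$ (see Section 4).

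This paper gives a randomized polynomial-time approximation scheme for arbitrary metrics and any fixed number of groups. The result is new already for one group and no outliers. The constants in the exponent are very large and we have not optimized them, so our contribution is theoretical.

**Outline of the paper.** Section 2 defines the problems. Section 3 presents the algorithm, states its guarantees and sketches the analysis. Section 4 covers related work, and Section 5 lists open questions. Complete proofs are in Appendix A.

**Notation.** We write $[l]=\{1,\dots,l\}$, and logarithms are to base $2$. Two sets *meet* if they intersect. The distance between two sets is the smallest distance between their points.

## 2 Definition of Sum-of-Radii and Fair Sum-of-Radii

Let $S$ be a set of $n\ge2$ points with a rational-valued metric $d$, and let $B(c,r)=\{s\in S:d(c,s)\le r\}$. The standard sum-of-radii problem is

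$$\min\Big\{\sum_{c\in C}r_c\;:\;C\subseteq S,\ |C|=k,\ r_c\geq 0,\ \bigcup_{c\in C}B(c,r_c)=S\Big\}.\tag{1}$$

In the fair problem, $S$ is partitioned into groups $S_1,\dots,S_m$. We are given integers $0\le k_i,z_i\le|S_i|$ with $k=\sum_ik_i\ge1$. We choose $C\subseteq S$ and radii $r_c\ge0$ to

$$\text{minimize }\sum_{c\in C}r_c\quad\text{subject to}\quad|C\cap S_i|=k_i,\quad\Big|S_i\setminus\bigcup_{c\in C}B(c,r_c)\Big|\le z_i\quad(i\in[m]).\tag{2}$$

The first constraint is the center quota used for $k$-center by Kleindessner et al. (2019). The second is the colorful covering constraint of Bandyapadhyay et al. (2019). Problem (1) is the case $m=1$, $z_1=0$.

Every radius can be shrunk to a distance from its center without uncovering a point. A *ball* will therefore mean one of the at most $n^2$ pairs $B=(c,r_B)$ with $r_B\in\{d(c,s):s\in S\}$. In set operations it stands for $B(c,r_B)$.

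The *cost* of a list of balls is the sum of their radii. A list is *feasible* if it satisfies the outlier bounds and has at most $k_i$ balls centered in each $S_i$. A feasible list yields a solution of (2) at no greater cost: keep the largest ball at each center, and fill the quotas with balls of radius zero.

For the analysis we fix an optimal solution $\mathcal O$. It consists of $k\le n$ balls, and we denote its cost by $\mathrm{OPT}$.

## 3 A Polynomial-Time Approximation Scheme

The algorithm generates a polynomial-size family of subsets of $S$ and runs a dynamic program over it. We describe the dynamic program first, since it determines what the family has to provide.

The construction relies on the fact that an optimal solution spends little in any region of small diameter. This observation also underlies the algorithm of Gibson et al. (2010).

**Lemma 1.** *Let $\emptyset\ne Q\subseteq S$ and $R\ge0$. The balls of $\mathcal O$ that meet $Q$ and have radius at most $R$ have total radius at most $\operatorname{diam}(Q)+3R$.*

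Fix $\varepsilon\in(0,1/2]$. We have $\mathrm{OPT}=0$ exactly when $k_i+z_i\ge|S_i|$ for all $i$, and this case is trivial. Otherwise we try every positive distance as the largest radius $r^*$ of $\mathcal O$ and put $L=nr^*$. For the correct guess,

$$\mathrm{OPT}\le L\le n\cdot\mathrm{OPT}.$$

We replace $d$ by the metric $\min\{d,3L\}$. This changes no ball of radius less than $3L$, so $\mathcal O$ remains optimal. Sections 3.1 and 3.2 refer to the truncated metric, and statements about $\mathcal O$ refer to the correct guess. Set

$$\sigma=\frac{\varepsilon L}{2n^2},\qquad w=2^{30}+14\lceil\log(16/\varepsilon)\rceil.$$

The *enlargement* of a ball $(c,r)$ is $B(c,(1+\varepsilon/2)r+\sigma)$.

### 3.1 Clustering with a Given Family of Subsets

A ball *cuts* a set $Q$ if it meets $Q$ but is not contained in $Q$. Let $\partial Q$ be the set of balls of $\mathcal O$ that cut $Q$.

We call $Q$ *settled* if no ball of $\mathcal O$ meets $Q$, or if $Q$ lies in the enlargement of a ball of $\mathcal O$ that meets $Q$. By the triangle inequality,

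$$Q\text{ is settled if some }B\in\mathcal O\text{ meets }Q\text{ and }\operatorname{diam}(Q)\le\varepsilon r_B/2+\sigma.\tag{3}$$

In particular, every set of diameter at most $\sigma$ is settled.

Let $\mathcal F$ be a family of nonempty subsets of $S$. Recursively, we call $Q\in\mathcal F$ *decomposable* if $|\partial Q|\le w$ and $Q$ is either settled or the disjoint union of two decomposable sets.

If $S$ is decomposable, we can solve the problem by guessing the few balls that cut each set. A *state* $(Q,Y,a,o)$ consists of a set $Q\in\mathcal F$, a set $Y$ of at most $w$ balls, and integer vectors $a,o$ with $0\le a_i\le k_i$ and $0\le o_i\le z_i$. The balls in $Y$ are paid for elsewhere. A list $Z$ of balls is *valid* for this state if, for every $i\in[m]$,

- at most $a_i$ balls of $Z$ are centered in $S_i$, and
- at most $o_i$ points of $Q\cap S_i$ lie outside the enlargements of the balls in $Y$ and $Z$.

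---

**Algorithm 1** Dynamic program over $\mathcal F$

1. For every state $(Q,Y,a,o)$, in order of increasing $|Q|$:
   - Take every list of at most one ball as a candidate.
   - For every partition $Q=Q_1\,\dot\cup\,Q_2$ with $Q_1,Q_2\in\mathcal F$, and all defined entries $Z_1=T(Q_1,Y_1,a^1,o^1)$ and $Z_2=T(Q_2,Y_2,a^2,o^2)$, take the concatenation of $Z_1$, $Z_2$ and $(Y_1\cup Y_2)\setminus Y$ as a candidate.
   - Let $T(Q,Y,a,o)$ be a cheapest valid candidate. Leave it undefined if there is none.
2. Return the enlargements of the balls in a cheapest defined entry of the form $T(S,\emptyset,a,o)$.

---

**Lemma 2.** *Algorithm 1 runs in time $|\mathcal F|^{O(1)}n^{O(w+m)}$. If $S$ is decomposable, it returns a feasible list of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

### 3.2 Constructing the Family

We must make $S$ decomposable without knowing $\mathcal O$. A natural attempt is to halve the diameter of a set by removing balls of random radius from it, and then to recurse. By Lemma 1, removing $t$ pieces in this way cuts $O(\log t)$ small optimal balls in expectation. Since $t$ can be as large as $n$, these are too many to guess.

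We show that with probability $t^{-O(1)}$ only a *constant* number of small optimal balls are cut. Thus $t^{O(1)}$ independent trials are likely to include a good one. However, making $n^{O(1)}$ trials at every scale would again take quasi-polynomial time.

We therefore remove dense regions first, in batches of $2,4,16,256,\dots$ pieces, and repeat a batch of $t$ pieces only $t^{O(1)}$ times. A batch that is repeated often comes late, when only sparse regions are left. The subproblems it generates are then small enough to pay for the repetitions.

Let $H$ be the smallest power of two with $H\ge2^{23}n$. Algorithm 2 starts with $\mathcal F=\emptyset$ and the call $\mathrm{Carve}(S,L,2)$. All coin tosses are independent.

---

**Algorithm 2** $\mathrm{Carve}(Q,\rho,t)$

1. Add $Q$ to $\mathcal F$. If $8\rho\le\sigma$, return.
2. Set $p=4\log(t)/H$ and perform the following *trial* $t^{611}$ times.
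   1. Set $U=Q$. Perform the following *step* $t$ times, stopping early if $U=\emptyset$.
      - Choose $x\in U$ maximizing $|U\cap B(x,\rho)|$, breaking ties by a fixed order.
      - Toss a coin with heads probability $p$ up to $H$ times. Let $g$ be the number of tails before the first head, or $H$ if there is no head.
      - Remove the *piece* $P=U\cap B(x,(1+g/H)\rho)$ from $U$.
      - Add $P$ to $\mathcal F$. Also add the *remainder* $U$ if it is nonempty.
   2. For every piece $P$ of this trial, make $2t$ calls $\mathrm{Carve}(P,\rho/2,2)$.
   3. If the final remainder $U$ is nonempty, make $2t$ calls $\mathrm{Carve}(U,\rho,t^2)$.

---

**Lemma 3.** *For every outcome of the coin tosses, Algorithm 2 is well-defined and terminates in time $(n/\varepsilon)^{O(1)}$. In particular, $|\mathcal F|\le(n/\varepsilon)^{O(1)}$.*

**Lemma 4.** *With probability at least $1/2$, the set $S$ is decomposable in the family produced by Algorithm 2.*

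*Proof sketch.* The radii follow a geometric distribution. Passing over an optimal ball of radius $r$ without cutting it costs a factor of about $t^{-O(r/\rho)}$ in probability. Each ball is paid for once, because it is removed when it is passed over. By Lemma 1 these factors multiply to $t^{-O(1)}$.

Sometimes every available radius cuts a ball. In that case a step can remove balls of total radius $\Omega(\rho)$ while cutting only $O(1)$ of them, and this happens $O(1)$ times per scale. We also require newly cut balls to be far from those cut at earlier scales. They then end up in different pieces after a constant number of scales, so the cuts do not accumulate. ∎

### 3.3 The Approximation Guarantee

Combining the two algorithms gives our main result.

**Theorem 1.** *There is a randomized algorithm that, given an instance of (2) and $\varepsilon\in(0,1/2]$, runs in time $n^{O(m+\log(1/\varepsilon))}$ and returns a solution satisfying all constraints. With probability at least $1/2$, its cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

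Repetition makes the failure probability exponentially small. The theorem has the following consequences.

**Corollary 1.** *There are randomized algorithms with the following guarantees.*

1. *Problem (1), with or without outliers, can be approximated within $1+\varepsilon$ in time $n^{O(\log(1/\varepsilon))}$.*
2. *The guarantee of Theorem 1 also holds if only the total number $k$ of centers is prescribed (colorful sum-of-radii), or if $k$ is prescribed together with a range for each $k_i$.*
3. *Partitioning $S$ into at most $k$ clusters of minimum total diameter can be approximated within $2+\varepsilon$ in time $n^{O(\log(1/\varepsilon))}$.*
4. *If all distances are integers bounded by $D$, then (2) can be solved exactly in time $n^{O(m+\log D)}$.*

The factor in item 3 is essentially best possible, since every factor below $2$ is NP-hard to achieve (Doddi et al., 2000). The dependence of our exponent on $\varepsilon$ cannot be improved either. The randomized Exponential Time Hypothesis (ETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

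**Lemma 5.** *Under randomized ETH, problem (1) has no randomized $(1+\varepsilon)$-approximation scheme with running time $f(\varepsilon)\,n^{o(\log(1/\varepsilon))}$, for any computable $f$.*

## 4 Related Work

**Sum-of-radii clustering.** Two papers are closest to ours. Gibson et al. (2010) use random partitions that cut $O(\log n)$ optimal balls and guess these balls recursively. This gives an exact algorithm with running time $n^{O(\log n\log\Delta)}$ for aspect ratio $\Delta$, and a quasi-polynomial approximation scheme. Banerjee et al. (2024) construct families of hierarchical partitions in which the number of relevant balls per cell is bounded in terms of the padding parameter of the metric. Dynamic programming then yields approximation schemes when that parameter is bounded, and they also treat fair and outlier variants. The overall plan of Section 3.1 comes from these works. Our contribution is a family of polynomial size for general metrics, whose padding parameter can be logarithmic in $n$.

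The polynomial-time algorithms for general metrics cited in Section 1 are based on linear programming duality. The best of them, by Buchem et al. (2024), allows outliers and implies a factor of $6+\varepsilon$ for sum-of-diameters.

Lemma 5 uses geometrically growing edge lengths, as does the NP-hardness proof of Gibson et al. (2010). The parameterized approximability of the problem is studied by Gadekar (2026b). We include the reduction to show that our exponent is tight and do not claim its idea as new.

**Fairness.** Group-wise covering constraints for $k$-center were introduced by Bandyapadhyay et al. (2019), and Anegg et al. (2022) combine them with constraints on the centers. For colorful sum-of-radii, Chekuri et al. (2022) obtain guarantees logarithmic in $m$, and Liu et al. (2025) obtain constant factors in time exponential in $k$. Gadekar (2026a) gives fixed-parameter approximations for center quotas with outliers. Bagheri Nezhad et al. (2025) give a polynomial-time constant-factor algorithm for a different notion of fairness, which constrains the composition of each cluster. Our theorem does not cover that notion.

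**Random partitions.** Removing balls with geometrically distributed radii goes back to Linial & Saks (1993) and Bartal (1996). Mendel & Naor (2007) prove a polynomially small lower bound on the probability that a single ball stays uncut. We need a bound of this kind for many balls at once. Telescoping the growth of ball sizes across scales is familiar from Fakcharoenphol et al. (2004). Spending more repetitions on smaller subproblems appears in Karger & Stein (1996).

## 5 Discussion

We showed that sum-of-radii clustering has a polynomial-time approximation scheme in every metric, and that exact center quotas and outlier bounds for a fixed number of groups do not change this.

Three questions remain. We do not know how to derandomize Algorithm 2. We do not know whether the scheme extends to constraints on the composition of each cluster, since covering a settled set by a single ball changes these compositions. Finally, it would be useful to have an algorithm that beats the factor $3$ with a practical running time.

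## Appendix A: Proofs

### Proof of Lemma 1

If there is no such ball, the claim is trivial. Otherwise let $c$ be the center of one of them. The point $c$ is within $R$ of $Q$, and every point of every such ball is within $2R$ of $Q$. Hence all these balls lie in $B(c,\operatorname{diam}(Q)+3R)$.

Replacing them by a single ball centered at $c$, of radius at most $\operatorname{diam}(Q)+3R$, gives a feasible list. This list cannot be cheaper than $\mathcal O$. ∎

### Proof of Lemma 2

Each $Q\in\mathcal F$ has at most $(n^2+1)^w(n+1)^{2m}$ states. Stored lists have at most $k$ balls, and validity can be checked in polynomial time. This gives the running time.

Let $\mathcal O(Q)$ be the set of balls of $\mathcal O$ contained in $Q$, and let $a_i(Q)$ be the number of them centered in $S_i$. Let $o_i(Q)$ be the number of points of $Q\cap S_i$ that $\mathcal O$ leaves uncovered. We show by induction on $|Q|$ that, for every decomposable $Q$, the entry $T(Q,\partial Q,a(Q),o(Q))$ is defined and costs no more than $\mathcal O(Q)$.

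Suppose $Q$ is settled. If no ball of $\mathcal O$ meets $Q$, the empty list is valid. Otherwise some $B\in\mathcal O$ meets $Q$ and its enlargement contains $Q$. If $B\in\partial Q$, the empty list is valid. If not, then $B\in\mathcal O(Q)$ and the list consisting of $B$ is valid.

Now suppose $Q=Q_1\,\dot\cup\,Q_2$ with both parts decomposable, and let $Z_1,Z_2$ be the entries given by induction. The set $X=(\partial Q_1\cup\partial Q_2)\setminus\partial Q$ consists exactly of the balls of $\mathcal O(Q)$ that meet both parts. Therefore

$$\mathcal O(Q)=\mathcal O(Q_1)\,\dot\cup\,\mathcal O(Q_2)\,\dot\cup\,X.$$

The concatenation $Z$ of $Z_1$, $Z_2$ and $X$ is a candidate. It costs no more than $\mathcal O(Q)$ and has at most $a_i(Q)$ balls centered in $S_i$. Together, $\partial Q$ and $Z$ include all balls of $\partial Q_1$, $Z_1$, $\partial Q_2$ and $Z_2$. Their enlargements thus miss at most $o_i(Q_1)+o_i(Q_2)=o_i(Q)$ points of $Q\cap S_i$. So $Z$ is valid, which completes the induction.

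Since $\partial S=\emptyset$, the entry selected in Line 2 costs at most $\mathrm{OPT}$. By validity its enlargement is feasible. The enlargement costs at most

$$(1+\varepsilon/2)\mathrm{OPT}+n\sigma\le(1+\varepsilon)\mathrm{OPT},$$

where we used $L\le n\cdot\mathrm{OPT}$. ∎

### Proof of Lemma 3

A call has *level* $j$ if its scale is $\rho_j=L/2^j$. Levels are at most $J=\lceil\log(16n^2/\varepsilon)\rceil$.

A call with $t>2$ is made by a trial that removed $\sqrt t$ nonempty pieces. Hence $t\le n^2$ in every call. It follows that the recursion is finite and that $0<p\le1/2$. Both $t$ and $H$ are powers of two, so each coin can be simulated exactly with $\log H$ fair bits.

Apart from its recursive calls, a call takes time polynomial in the input size. It remains to count the calls.

Fix a path from the root to a leaf of the recursion tree, and suppose it visits levels $0,\dots,l$. Let $A_j$ be the set of its first call of level $j$, and let $t_j$ be the parameter of its last call of level $j$. We claim that

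$$t_j\le2\left(\frac{|A_j|}{|A_{j+2}|}\right)^2\qquad(0\le j\le l-2).\tag{4}$$

This is clear if $t_j=2$, because $A_{j+2}\subseteq A_j$. Otherwise let $Q$ be the set of the last call of level $j$, and put

$$N=\max_{x\in Q}|Q\cap B(x,\rho_j)|.$$

The trial that made this call removed $\sqrt{t_j}$ disjoint pieces from $A_j$. At each of its steps the current set $U$ contained $Q$. By the greedy choice of $x$, each piece has at least $N$ points, so $N\le|A_j|/\sqrt{t_j}$.

On the other hand, $A_{j+1}\subseteq Q$, and $A_{j+2}\subseteq A_{j+1}\cap B(x,2\rho_{j+1})$ for some $x\in A_{j+1}$. Since $2\rho_{j+1}=\rho_j$, we get $|A_{j+2}|\le N$. This proves (4).

The product of the ratios $|A_j|/|A_{j+2}|$ telescopes to at most $n^2$. Bounding the last two parameters by $n^2$ each, we obtain

$$\prod_{j=0}^lt_j\le2^Jn^8.$$

The parameters on the path at level $j$ are $2,4,16,\dots,t_j$, and their product is at most $t_j^2$. A call with parameter $t$ has at most $t^{611}\cdot2t(t+1)\le t^{615}$ children. So the product of the numbers of children of the inner nodes on the path is at most

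$$K=(2^Jn^8)^{1230}.$$

A walk from the root that always moves to a uniformly random child therefore reaches each leaf with probability at least $1/K$. Hence there are at most $K$ leaves. Every inner node has at least two children, so there are at most $2K=(n/\varepsilon)^{O(1)}$ calls. ∎

### Proof of Lemma 4

Every call satisfies $\operatorname{diam}(Q)\le8\rho$. This holds at the root, it passes to remainders, and a piece has diameter at most $4\rho=8(\rho/2)$.

Put $\eta=2^{-26}$. Consider a call of level $j$, with scale $\rho=\rho_j$. As above, let $S=A_0\supseteq\dots\supseteq A_j$ be the sets of the first calls of each level on the path from the root to this call. The following notions refer to level $j$ of this path.

- A ball of $\mathcal O$ is *small* if its radius is at most $\eta\rho$.
- A small ball is *inherited* if it cuts $A_j$.
- The *weight* of a small ball $B$ is $\omega(B)=\lfloor2Hr_B/\rho\rfloor+1$. For $U\subseteq A_j$, let $W(U)$ be the total weight of the small balls contained in $U$.
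- A step that removes $P$ from $U$ *splits* a small ball $B$ if $B\subseteq U$ and $B$ meets both $P$ and $U\setminus P$.

By Lemma 1, the small balls contained in $A_j$ have total radius at most $9\rho$. There are at most $n\le H$ of them, so

$$W(A_j)\le19H.\tag{5}$$

A step is *good* if it splits no small ball, or if it satisfies all of the following:

- **(a)** $W(U)-W(U\setminus P)\ge H/4$.
- **(b)** It splits at most $152$ small balls.
- **(c)** Every small ball it splits is at distance greater than $\eta\rho$ from every inherited ball.

A trial is *good* if all its steps are good. A call is *good* if it is the root or is made by a good trial of a good call.

**Claim A.** *A good call has at most $2^{19}$ inherited balls. If its set $Q$ is not settled, then every piece and every remainder $X$ of a good trial of this call satisfies $|\partial X|\le w$.*

*Proof.* Consider a chain of good trials at one level $i$, in which the first starts from $A_i$ and each later one starts from the final remainder of its predecessor. Their steps remove successive pieces from $A_i$. By (5) and (a), at most $76$ of these steps split a small ball. By (b), fewer than $2^{14}$ small balls are split in total, since $76\cdot152<2^{14}$.

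We also have the following property.

> (∗) If a small ball $B\subseteq A_i$ cuts a piece or a remainder of the chain, then some step of the chain splits $B$.

Indeed, such a ball meets some piece. At the first step where this happens, $B\subseteq U$. If $B$ were contained in that piece, it would be contained in or disjoint from every piece and every remainder. So that step splits $B$.

*Inherited balls.* Let the call have level $j$, and let $B$ be inherited. Since $B\subseteq A_0$ and $B\not\subseteq A_j$, there is a unique $i<j$ with $B\subseteq A_i$ and $B\not\subseteq A_{i+1}$. Call $i$ the *birth level* of $B$. The ball $B$ is small at level $i$ and cuts the piece $A_{i+1}$. By (∗) it was split at level $i$. So each birth level accounts for fewer than $2^{14}$ inherited balls.

Suppose inherited balls $B$ and $B'$ have birth levels $i<i'$. Then $B$ is small at level $i'$ and cuts $A_{i'}$, so it is inherited at level $i'$. By (c), the distance between $B$ and $B'$ exceeds $\eta\rho_{i'}$. Both balls meet $A_j$, so this distance is at most $8\rho_j$. Hence $2^{j-i'}<8/\eta=2^{29}$.

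Thus all birth levels except the smallest lie in $\{j-28,\dots,j-1\}$. The number of inherited balls is at most $29\cdot2^{14}<2^{19}$.

*Balls cutting $X$.* A small ball that cuts $X$ is either inherited or contained in $A_j$. In the second case (∗) applies to the chain at level $j$ ending with the given trial. So at most $2^{19}+2^{14}$ small balls cut $X$.

Every other ball of $\partial X$ meets $Q$. As $Q$ is not settled, (3) shows that its radius is less than $16\rho/\varepsilon$. We count these balls using Lemma 1.

- Those with radius in $(\eta\rho,\rho]$ have total radius at most $11\rho$. There are at most $11/\eta$ of them.
- For $R=2^h\rho$ with $1\le h\le\lceil\log(16/\varepsilon)\rceil$, those with radius in $(R/2,R]$ have total radius at most $8\rho+3R\le7R$. There are at most $14$ of them.

Since $2^{19}+2^{14}+11\cdot2^{26}<2^{30}$, we conclude that $|\partial X|\le w$. ∎

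**Claim B.** *A trial of a good call with parameter $t$ is good with probability at least $t^{-610}$.*

*Proof.* Put $q=1-p$. Consider one step, with current set $U\ne\emptyset$ and chosen point $x$. Each outcome $g<H$ has probability $pq^g$. Write

$$s_g=(1+g/H)\rho,\qquad P_g=U\cap B(x,s_g),\qquad\lambda(g)=W(U)-W(U\setminus P_g).$$

Thus $\lambda(g)$ is the total weight of the small balls that are contained in $U$ and meet $P_g$. It is nondecreasing in $g$.

If outcome $g$ splits $B$, then

$$\min_{u\in B}d(x,u)\le s_g<\max_{u\in B}d(x,u).\tag{6}$$

This interval has length at most $2r_B$, and consecutive radii $s_g$ differ by $\rho/H$. So at most $\omega(B)$ outcomes split $B$.

Let $G$ be the set of outcomes $g<H$ for which the step is good. We show that

$$\sum_{g\in G}p\,q^{\,g-4\lambda(g)}\ge1-\frac1t.\tag{7}$$

*Case 1: $\lambda(H/2)<H/4$.* Call an outcome *clean* if it splits no small ball. Clean outcomes are good. A ball split by an outcome in $\{0,\dots,g\}$ contributes its weight to $\lambda(g)$. Hence at most $\lambda(g)$ of these outcomes are not clean.

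It follows that $\{0,\dots,H/2\}$ contains at least $H/4$ clean outcomes. If we list them as $g_0<g_1<\cdots$, then $g_h\le h+\lambda(g_h)$. The sum in (7) is therefore at least

$$\sum_{h=0}^{H/4-1}pq^h=1-q^{H/4}\ge1-e^{-\log t}\ge1-\frac1t.$$

*Case 2: $\lambda(H/2)\ge H/4$.* All $H/2$ outcomes in $\{H/2,\dots,H-1\}$ satisfy (a). By (5), the number of split balls summed over all outcomes is at most $19H$. So at most $19H/152=H/8$ outcomes violate (b).

Suppose outcome $g$ violates (c). Then it splits a small ball $B$ that is within distance $\eta\rho$ of an inherited ball with some center $c'$. By (6), every $u\in B$ satisfies $|d(x,u)-s_g|\le2\eta\rho$. Some $u\in B$ is within $2\eta\rho$ of $c'$, so

$$|d(x,c')-s_g|\le4\eta\rho.$$

For a fixed inherited ball, at most $8\eta H+1$ outcomes satisfy this inequality. By Claim A, the number of outcomes violating (c) is at most

$$2^{19}(8\eta H+1)=H/16+2^{19}\le H/8.$$

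At least $H/4$ good outcomes remain in $\{H/2,\dots,H-1\}$. Each has $g<H\le4\lambda(g)$ and so contributes at least $p$ to the sum in (7). The sum is thus at least $pH/4=\log t\ge1$. This proves (7).

Now let $\pi_i(U)$ be the probability that $i$ steps starting from $U$, stopping early at the empty set, are all good. We claim that

$$\pi_i(U)\ge(1-1/t)^i\,q^{4W(U)}.$$

This is trivial if $i=0$ or $U=\emptyset$. Otherwise induction and (7) give

$$\pi_i(U)\ge\sum_{g\in G}pq^g\,(1-1/t)^{i-1}q^{4W(U)-4\lambda(g)}\ge(1-1/t)^i\,q^{4W(U)}.$$

We have $(1-1/t)^t\ge1/4$ for $t\ge2$, and $q\ge4^{-p}$ for $p\le1/2$. With (5) and $pH=4\log t$, we obtain

$$\pi_t(Q)\ge\tfrac14\,q^{76H}\ge\tfrac14\,4^{-304\log t}=\tfrac14\,t^{-608}\ge t^{-610}.$$

This proves Claim B. ∎

To finish the proof of the lemma, we show the following statement.

> Condition on everything that happens before a good call $\mathrm{Carve}(Q,\rho,t)$ with $|\partial Q|\le w$. With probability at least $1/2$, the set $Q$ is decomposable using only sets added by this call and its descendants.

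We use downward induction on the level and, within a level, downward induction on $t$. Both are bounded, as shown in the proof of Lemma 3.

If $Q$ is settled, the statement holds with probability $1$. This covers every call that returns in Line 1, since there $\operatorname{diam}(Q)\le8\rho\le\sigma$.

Suppose $Q$ is not settled, and condition on the steps of one good trial. By Claim A, each of its pieces and remainders is cut by at most $w$ optimal balls. The induction hypothesis therefore applies to all recursive calls of this trial.

There are at most $t+1$ sets among the pieces and the final remainder, and each nonempty one receives $2t$ independent calls. So all of them are decomposable with probability at least $1-(t+1)4^{-t}\ge1/2$.

In that event, go through the steps of the trial backwards. The set $U$ before a step is either equal to the piece removed, or it is the disjoint union of that piece and the next remainder. It belongs to $\mathcal F$ and has $|\partial U|\le w$, so it is decomposable. In particular, $Q$ is decomposable.

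By Claim B, one trial with its recursive calls thus makes $Q$ decomposable with probability at least $t^{-610}/2\ge t^{-611}$. The $t^{611}$ trials are independent, so they all fail with probability at most $1/e<1/2$. This completes the induction.

The root call is good and $\partial S=\emptyset$, so the lemma follows. ∎

### Proof of Theorem 1

If $\mathrm{OPT}=0$, we return any $k_i$ points from each group, with radius zero. Otherwise, for each of the at most $n^2$ guesses of $L$, we run Algorithm 2 and then Algorithm 1 in the truncated metric. We keep the outputs that are feasible in the original metric.

We also keep one list that is always feasible: a single ball that contains $S$ and is centered in a group with $k_i\ge1$. We convert the cheapest kept list into a solution of (2) as described in Section 2.

By Lemmas 2 and 3, the running time is $(n/\varepsilon)^{O(1)}n^{O(w+m)}$. As $n\ge2$ and $\varepsilon\le1/2$, this is $n^{O(m+\log(1/\varepsilon))}$.

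For the correct guess, Lemmas 2 and 4 show that with probability at least $1/2$ the output is feasible in the truncated metric and costs at most $(1+\varepsilon)\mathrm{OPT}<3L$. All its radii are then less than $3L$, so it is feasible in the original metric too. ∎

### Proof of Corollary 1

Item 1 is the case $m=1$. For item 2, enumerate the at most $(n+1)^m$ admissible vectors $(k_1,\dots,k_m)$ and keep the cheapest result.

For item 3, a cluster lies in a ball centered at any of its points, with radius at most its diameter. So the optimum of (1) is at most the optimal sum of diameters. Solve (1) with accuracy $\varepsilon/2$ and assign each point to one ball containing it. Each resulting cluster has diameter at most twice the radius of its ball.

For item 4, note that $\mathrm{OPT}\le D$ and take $\varepsilon=1/(2D)$. After shrinking the radii to distances, the cost is an integer of at most $\mathrm{OPT}+1/2$. It therefore equals $\mathrm{OPT}$. ∎

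### Proof of Lemma 5

Under ETH, no algorithm decides in time $f(k)|V|^{o(k)}$, for computable $f$, whether a graph $(V,E)$ has a dominating set of size at most $k$ (Chen et al., 2006). That reduction is deterministic, so the same holds for bounded-error algorithms under randomized ETH.

Given $(V,E)$ and $k$, we build a weighted graph. It contains the vertices $V$, without the edges $E$, and $k$ layers. Layer $i\in[k]$ consists of a *copy* $v^i$ of every $v\in V$ and of $k+1$ further points called *pins*. Each copy $v^i$ is joined by edges of length $2^i$ to

- all other points of layer $i$, and
- the vertex $v$ and its neighbors in $(V,E)$.

Let $d$ be the shortest-path metric. It has $n=(k+1)(|V|+k)$ points. We claim that the optimum of (1) is at most $2^{k+1}-2$ if and only if $(V,E)$ has a dominating set of size at most $k$.

If $v_1,\dots,v_k$ dominate $V$, with repetitions allowed, then the balls $B(v_i^i,2^i)$ cover all points at cost $2^{k+1}-2$.

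Conversely, take a cover by $k$ balls of cost at most $2^{k+1}-2$. For $i=k,\dots,1$ we find in it a ball $B_i$ that is centered at a copy in layer $i$ and has radius at least $2^i$.

Suppose $B_k,\dots,B_{i+1}$ have been found. By the cost bound, each of these balls $B_j$ has radius less than $2^j+2^{i+1}$, and every other ball has radius less than $2^{i+1}$. A path from a copy in layer $j$ to a pin in layer $i$ uses an edge of length $2^j$ and two edges of length $2^i$. So no $B_j$ with $j>i$ contains a pin of layer $i$.

There are $k+1$ such pins, so some other ball contains two of them. The only points at distance less than $2^{i+1}$ from two pins of layer $i$ are the copies in that layer. Their distance to the pins is $2^i$, so this ball can serve as $B_i$.

The balls $B_1,\dots,B_k$ make up the whole cover, and the cost bound forces $B_i$ to have radius exactly $2^i$. If its center is $v_i^i$, then $B_i\cap V$ consists of $v_i$ and its neighbors. Hence $v_1,\dots,v_k$ dominate $V$, which proves the claim.

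All distances are integers, so a $(1+\varepsilon)$-approximation with $\varepsilon=2^{-k-1}$ distinguishes the two cases. A running time of $f(\varepsilon)n^{o(\log(1/\varepsilon))}$ would then decide the dominating set instance in time $f'(k)|V|^{o(k)}$ for a computable $f'$, a contradiction. ∎
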